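# Multiple-Expert Routing Revisited: Short Proofs of $\mathcal H$-Consistency Bounds for Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning to defer, each input is either classified directly or sent to one of several experts, and this choice is trained through a surrogate loss. Mao, Mohri and Zhong (2025) proved that their mean absolute error surrogate admits a linear $\mathcal H$-consistency bound with constant $n+n_e$, for $n$ labels and $n_e$ experts. This paper proves that theorem in a few lines, with the same hypotheses and constant. The surrogate is the average cost of an action drawn from the softmax distribution, so its conditional regret is a sum of non-negative terms, one of which already gives the bound. For single-stage deferral, we further show that the constant is optimal and that the same identity yields realizable $\mathcal H$-consistency in the absence of ties. For two-stage deferral, we recover the multiple-expert bounds with their original constants, treating the logistic and generalized cross-entropy losses in one computation.

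## 1. Introduction

A classifier can often do better by passing difficult inputs to a human specialist or a larger model. *Learning to defer with multiple experts* is the problem of learning when to do so, and to whom. Its natural loss is discontinuous, so algorithms minimize a surrogate. An *$\mathcal H$-consistency bound* (Awasthi et al., 2022) justifies this by converting surrogate estimation error over a hypothesis set $\mathcal H$ into deferral estimation error.

Mao et al. (2025) studied two scenarios. In the *single-stage* scenario, prediction and routing are trained together. In the *two-stage* scenario, only the router is trained. Their central single-stage result, Theorem 3.4, is a linear $\mathcal H$-consistency bound for a surrogate $\mathsf L_{\rm mae}$. We refer to it as the *main theorem*.

Its proof first exchanges two label scores and then two expert scores. It next splits into two cases, and in each optimizes over a one-parameter family of perturbed hypotheses. The theorem can also be deduced from a reduction to multi-class classification (Mao et al., 2024a), but that route invokes a bound which is itself proved by perturbation (Mao et al., 2023a). Are any of these constructions needed? Do labels and experts have to be analyzed separately?

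We show that the answer to both questions is no. In Section 3, we write $\mathsf L_{\rm mae}$ as an average of action costs (Section 3.1) and obtain the main theorem by keeping one term of that average (Section 3.2). The whole proof is in Appendices B.1 and B.2 and relies on no outside result. We then treat realizable consistency (Section 3.3), where we also show that Theorem 3.2 of Mao et al. (2025) does not hold in its stated generality. In Section 4, we give a short proof of their two-stage counterpart of the main theorem.

The ingredients have precedents. For zero-one costs, the simplified form of $\mathsf L_{\rm mae}$ appears in Montreuil et al. (2026), and comparing a randomized rule with its most likely action is a standard device. Our contribution is to show that these suffice for the full theorem. Table 1 compares the proofs, and Appendix A discusses earlier work in more detail.

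**Table 1. Proofs of the Single-Stage Bound.**

| Proof | Auxiliary results | Main steps |
|---|---|---|
| Mao et al. (2025) | Conditional regret lemma | Two score exchanges, then two cases with optimized perturbations |
| Via Mao et al. (2024a) | Reduction theorem and comp-sum bound | Auxiliary label distribution, then an optimized perturbation |
| This paper | A two-line identity | Keep one term of a non-negative sum |

## 2. Preliminaries

**Single-stage multiple-expert deferral.** Inputs lie in $\mathcal X$ and labels in $\mathcal Y=[n]=\{1,\dots,n\}$, with $n\ge2$. Using expert $j\in[n_e]$ costs $c_j(x,y)$, for instance that expert's zero-one classification error. Unless stated otherwise, we only require the costs to be real-valued and integrable. The learner has $N=n+n_e$ *actions*, with costs

$$
\ell_a(x,y)=1_{a\ne y}\quad(a\in[n]),\qquad \ell_{n+j}(x,y)=c_j(x,y)\quad(j\in[n_e]).
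$$

A hypothesis $h\colon\mathcal X\times[N]\to\mathbb R$ in $\mathcal H$ selects the action $\mathsf h(x)$ of highest score, with a fixed rule for ties. The deferral loss is $\mathsf L_{\rm def}(h,x,y)=\ell_{\mathsf h(x)}(x,y)$.

**Two-stage multiple-expert deferral.** Here the actions are the $n_e\ge2$ experts. A router $r\colon\mathcal X\times[n_e]\to\mathbb R$ in $\mathcal R$ selects the expert $\mathsf r(x)$ of highest score and incurs the loss $\mathsf L_{\rm tdef}(r,x,y)=c_{\mathsf r(x)}(x,y)$. The notions below apply to routers with $n_e$ in place of $N$.

**Learning with surrogate losses.** For a loss $\mathsf L$, the generalization error and conditional error are

$$
\mathcal E_{\mathsf L}(h)=\mathbb E[\mathsf L(h,x,y)],\qquad \mathcal C_{\mathsf L}(h,x)=\mathbb E[\mathsf L(h,x,y)\mid x].
$$

Their infima over $\mathcal H$ are written $\mathcal E^*_{\mathsf L}(\mathcal H)$ and $\mathcal C^*_{\mathsf L}(\mathcal H,x)$. The *conditional regret* is $\Delta\mathcal C_{\mathsf L}(h,x)=\mathcal C_{\mathsf L}(h,x)-\mathcal C^*_{\mathsf L}(\mathcal H,x)$, and the *minimizability gap* is $\mathcal M_{\mathsf L}(\mathcal H)=\mathcal E^*_{\mathsf L}(\mathcal H)-\mathbb E_x[\mathcal C^*_{\mathsf L}(\mathcal H,x)]$. By these definitions,

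$$
\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H)+\mathcal M_{\mathsf L}(\mathcal H)=\mathbb E_x[\Delta\mathcal C_{\mathsf L}(h,x)].\tag{1}
$$

**Hypothesis sets.** Given $h$ and $x$, let $s$ be the softmax vector, $s_a=e^{h(x,a)}/\sum_{b\in[N]}e^{h(x,b)}$. Its largest entry is $s_{\mathsf h(x)}$, so $s_{\mathsf h(x)}\ge1/N$.

The set $\mathcal H$ is *symmetric* if its $N$ score functions range independently over a common family. It is *complete* if $\{h(x,a):h\in\mathcal H\}=\mathbb R$ for all $x$ and $a$. When both hold, every vector of $\mathbb R^N$ occurs as a score vector at $x$. Hence:

> **(P)** At each $x$, every probability vector with positive entries is the softmax vector of some $h\in\mathcal H$.

Finally, $\mathcal H$ is *closed under scaling* if $\alpha h\in\mathcal H$ for all $h\in\mathcal H$ and $\alpha\in\mathbb R$.

## 3. Single-Stage Multiple-Expert Deferral

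We first rewrite the surrogate, then derive the main theorem, and finally turn to realizable distributions.

### 3.1. The Surrogate Loss as an Average Cost

For a decreasing function $\Psi$ on $[0,1]$, and with $c_j=c_j(x,y)$, Mao et al. (2025) define

$$
\mathsf L_\Psi(h,x,y)=\Big[\sum_{j=1}^{n_e}c_j+1-n_e\Big]\Psi(s_y)+\sum_{j=1}^{n_e}(1-c_j)\,\Psi(s_y+s_{n+j}).\tag{2}
$$

The loss $\mathsf L_{\rm mae}$ is the case $\Psi(u)=1-u$.

**Lemma 3.1.** *For all $h$, $x$ and $y$,*

$$
\mathsf L_{\rm mae}(h,x,y)=\sum_{a=1}^{N}s_a\,\ell_a(x,y).
$$

See Appendix B.1 for the proof. Thus $\mathsf L_{\rm mae}$ is the expected cost of an action drawn from $s$, while $\mathsf L_{\rm def}$ is the cost of the most likely action. Labels and experts now play the same role.

### 3.2. $\mathcal H$-Consistency Bounds

**Theorem 3.2** (Theorem 3.4 of Mao et al., 2025). *Let $\mathcal H$ be symmetric and complete. For every distribution and every $h\in\mathcal H$,*

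$$
\mathcal E_{\mathsf L_{\rm def}}(h)-\mathcal E^*_{\mathsf L_{\rm def}}(\mathcal H)+\mathcal M_{\mathsf L_{\rm def}}(\mathcal H)
\le(n+n_e)\Big(\mathcal E_{\mathsf L_{\rm mae}}(h)-\mathcal E^*_{\mathsf L_{\rm mae}}(\mathcal H)+\mathcal M_{\mathsf L_{\rm mae}}(\mathcal H)\Big).
$$

We prove this in Appendix B.2. By Lemma 3.1, the surrogate's conditional regret is the softmax average of the regrets of the individual actions. These are non-negative, and the selected action has weight at least $1/N$.

For the family of all measurable functions the minimizability gaps are zero, and Bayes-consistency follows. The argument also shows when the bound is tight: the scores should be nearly equal, and only the selected action should be suboptimal.

**Proposition 3.3.** *For any $n\ge2$, $n_e\ge1$ and symmetric and complete $\mathcal H$, the factor $n+n_e$ in Theorem 3.2 cannot be lowered, even if the costs are restricted to classification errors of experts.*

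The example is in Appendix B.3.

### 3.3. Realizable $\mathcal H$-Consistency

A distribution is *realizable* if $\mathcal E_{\mathsf L_{\rm def}}(h^*)=0$ for some $h^*\in\mathcal H$. A surrogate is *realizable $\mathcal H$-consistent* if, under such distributions, all of its minimizers over $\mathcal H$ have zero deferral error.

We say *realizable without ties* if $h^*$ can be chosen to have a unique highest score almost surely. Mao et al. (2025) use this condition implicitly when they take the limit of the softmax vector of $\alpha h^*$.

**Theorem 3.4.** *Let $\mathcal H$ be closed under scaling, the costs non-negative, and the distribution realizable without ties. For every $h\in\mathcal H$,*

$$
\mathcal E_{\mathsf L_{\rm def}}(h)\le(n+n_e)\big(\mathcal E_{\mathsf L_{\rm mae}}(h)-\mathcal E^*_{\mathsf L_{\rm mae}}(\mathcal H)\big).
$$

*In particular, every minimizer of $\mathcal E_{\mathsf L_{\rm mae}}$ over $\mathcal H$ has zero deferral error.*

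The proof, in Appendix B.4, again keeps one term in Lemma 3.1.

Theorem 3.2 of Mao et al. (2025) asserts more: that, for $\mathcal H$ closed under scaling, $\mathsf L_\Psi$ is realizable $\mathcal H$-consistent for every decreasing $\Psi$ with $\Psi(0^+)=1$ and $\Psi(1^-)=0$. That statement is false without further assumptions.

**Proposition 3.5.** *Let $n=n_e=2$, with classification errors as costs. In each case below, there are experts, a set $\mathcal H$ closed under scaling, and a distribution such that $\mathcal E_{\mathsf L_\Psi}$ has minimizers over $\mathcal H$ and all of them have positive deferral error.*

1. *$\Psi(u)=1-\sqrt u$, and the distribution is realizable without ties.*
2. *$\Psi(u)=1-u$, and the distribution is realizable, but only through tie-breaking.*

The examples are in Appendix B.5. In the first, two experts are correct at once, which makes the first coefficient in (2) negative. The surrogate then takes negative values, so driving it to zero does not minimize it. Neither example affects the main theorem.

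## 4. Two-Stage Multiple-Expert Deferral

Let $\Psi_0(u)=-\log u$, and let $\Psi_q(u)=(1-u^q)/q$ for $q\in(0,1]$. With $s$ now the softmax vector of $r$, the two-stage surrogates of Mao et al. (2025) are

$$
\mathsf L_q(r,x,y)=\sum_{j=1}^{n_e}\kappa_j(x,y)\,\Psi_q(s_j),\qquad \kappa_j=\sum_{j'\ne j}c_{j'}-n_e+2.
$$

Let $\overline c_j$ be an upper bound on $c_j$. Then $\overline C=(n_e-1)\max_j\overline c_j-n_e+2$ is an upper bound on every $\kappa_j$.

**Theorem 4.1** (Theorem 4.4 of Mao et al., 2025). *Let $\mathcal R$ be symmetric and complete, and let $\kappa_j\ge0$ for all $j$. For every distribution and every $r\in\mathcal R$,*

$$
\mathcal E_{\mathsf L_{\rm tdef}}(r)-\mathcal E^*_{\mathsf L_{\rm tdef}}(\mathcal R)+\mathcal M_{\mathsf L_{\rm tdef}}(\mathcal R)
\le\Gamma\Big(\mathcal E_{\mathsf L_q}(r)-\mathcal E^*_{\mathsf L_q}(\mathcal R)+\mathcal M_{\mathsf L_q}(\mathcal R)\Big),
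$$

*where $\Gamma(t)=2\sqrt{n_e^q\,\overline C\,t}$ for $q\in[0,1)$, and $\Gamma(t)=n_et$ for $q=1$.*

We prove this in Appendix C. For $q=1$, the argument is that of Theorem 3.2.

For $q<1$, we move probability from the selected expert to the best one, as the original proof does. That proof finds the optimal transfer, minimizes the resulting gain over the softmax values, and applies separate scalar inequalities for $q=0$ and $q>0$. We instead bound the derivative along the transfer by a linear function and integrate.

## 5. Conclusion

The linear $\mathcal H$-consistency bound for multiple-expert deferral holds because the surrogate is an average cost in which the selected action has weight at least $1/(n+n_e)$. This gives a proof of a few lines, an example showing that the constant is optimal, and realizable consistency in the absence of ties. One derivative estimate gives the two-stage square-root bounds. We have not revisited the two-expert margin losses, the two-stage realizability results, or the low-noise bounds of Mao et al. (2025).

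## A. Related work

Consistent deferral surrogates were given by Mozannar and Sontag (2020) for one expert, by Verma et al. (2023) and Mao et al. (2024a) for several, and by Mao et al. (2023b) for the two-stage scenario. Realizable $\mathcal H$-consistency goes back to Long and Servedio (2013). It was studied for deferral by Mozannar et al. (2023) and Mao et al. (2024b), and the scaling step in Appendix B.4 comes from this line of work. Mao et al. (2024b) also proved the main theorem for $n_e=1$.

The closest precedent for Lemma 3.1 is Montreuil et al. (2026). For zero-one costs, they write $\mathsf L_{\rm mae}$ as one minus the softmax mass of the correct actions. They use this form to study gradients, and quote the consistency bound from Mao et al. (2025).

They also note the same structure in the additive surrogate $1-s_y+\sum_j(1-c_j)(1-s_{n+j})$ of Mao et al. (2024a). That loss equals $\mathsf L_{\rm mae}+\sum_j(1-c_j)$, so the two have the same regrets. For costs in $[0,1]$, the main theorem can therefore be deduced from Theorem 1 of Mao et al. (2024a) and Theorem 3.1 of Mao et al. (2023a). This is the second route in Table 1. Our proof uses neither result.

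Bounding the loss of the most likely action by a multiple of the average loss is folklore. A familiar case is the factor of two between majority-vote and Gibbs classifiers (see Langford and Shawe-Taylor, 2002). Probability-weighted losses also appear in neighboring problems. Tsiourvas et al. (2025) train routers on a softmax-weighted regret. Hruza et al. (2026) compare a softmax-weighted loss for treatment rules with the loss of the selected action, after identifying its pointwise infimum as we do in Appendix B.2. Liu et al. (2026) weight hinge losses by routing probabilities and obtain a linear bound whose constant is proportional to the number of models.

The transfer of mass between two coordinates in Appendix C is taken from Mao et al. (2023a, 2025). What differs is how its effect is estimated.

## B. Single-stage multiple-expert deferral: proofs

### B.1. Proof of Lemma 3.1

The $n_e+1$ coefficients in (2) add up to one. Collecting the common term $1-s_y$, and then using $\sum_a s_a=1$, gives

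$$
\mathsf L_{\rm mae}(h,x,y)=1-s_y-\sum_{j=1}^{n_e}(1-c_j)s_{n+j}=\sum_{a\in[n]\setminus\{y\}}s_a+\sum_{j=1}^{n_e}c_js_{n+j}=\sum_{a=1}^Ns_a\ell_a(x,y).\qquad\square
$$

### B.2. Proof of Theorem 3.2

Fix $x$, and let $v_a=\mathbb E[\ell_a(x,y)\mid x]$ and $v_*=\min_a v_a$. The conditional error of $\mathsf L_{\rm def}$ is $v_{\mathsf h(x)}$. By Lemma 3.1, that of $\mathsf L_{\rm mae}$ is $\sum_a s_av_a$.

Both are at least $v_*$, and both tend to $v_*$ as $s$ concentrates on an action minimizing $v$. By (P), both therefore have infimum $v_*$ over $\mathcal H$. Hence

$$
\Delta\mathcal C_{\mathsf L_{\rm mae}}(h,x)=\sum_{a=1}^N s_a(v_a-v_*)\ \ge\ s_{\mathsf h(x)}\big(v_{\mathsf h(x)}-v_*\big)\ \ge\ \frac1N\,\Delta\mathcal C_{\mathsf L_{\rm def}}(h,x).
$$

Take expectations over $x$ and apply (1). $\square$

### B.3. Proof of Proposition 3.3

Put all the mass on one input, let $y$ be uniform on $\{2,\dots,n\}$, and let every expert predict $2$. Then $v_1=1$, and $v_a=v_*=1-\frac1{n-1}$ for all $a\ne1$.

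For $\epsilon>0$, the scores $(\epsilon,0,\dots,0)$ select action $1$. The ratio of the deferral regret to the surrogate regret is then $1/s_1=1+(N-1)e^{-\epsilon}$, which tends to $N$ as $\epsilon\to0$. $\square$

### B.4. Proof of Theorem 3.4

Since the costs are non-negative, Lemma 3.1 gives $\mathsf L_{\rm mae}\ge s_{\mathsf h(x)}\ell_{\mathsf h(x)}\ge\mathsf L_{\rm def}/N\ge0$. It remains to show that $\mathcal E^*_{\mathsf L_{\rm mae}}(\mathcal H)=0$.

As $\alpha\to+\infty$, the softmax vector of $\alpha h^*\in\mathcal H$ tends almost surely to the point mass at $\mathsf h^*(x)$. By Lemma 3.1, $\mathsf L_{\rm mae}(\alpha h^*,x,y)\to\mathsf L_{\rm def}(h^*,x,y)$, and the convergence is dominated by $\sum_a\ell_a$. Thus $\mathcal E_{\mathsf L_{\rm mae}}(\alpha h^*)\to\mathcal E_{\mathsf L_{\rm def}}(h^*)=0$. $\square$

### B.5. Proof of Proposition 3.5

In both examples the label is always $1$, and $\mathcal H=\{h_\alpha:\alpha\in\mathbb R\}$ with $h_\alpha=\alpha h_1$. Write $t=e^\alpha$.

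**Part 1.** Take a single input, two correct experts, and the scores $h_\alpha=\alpha(-12,1,0,0)$. For $\alpha<0$, label $1$ has the unique highest score, so the distribution is realizable without ties. For $\alpha>0$, label $2$ is selected and the deferral error is $1$.

With $A=t^{-12}$, formula (2) becomes

$$
\mathsf L_\Psi=-\Psi(s_1)+2\Psi(s_1+s_3)=\frac{\sqrt{A+t+2}+\sqrt A-2\sqrt{A+1}}{\sqrt{A+t+2}}.
$$

If $\alpha\le0$, then $At\ge1$, so $A(A+t+2)\ge(A+1)^2$. It follows that $\big(\sqrt{A+t+2}+\sqrt A\big)^2\ge4(A+1)+t$, and so $\mathsf L_\Psi>0$.

At $t=3/2$, we have $\sqrt A=64/729<0.1$ and $\sqrt{A+t+2}<1.9$, so $\mathsf L_\Psi<0$. As $\alpha\to+\infty$, $\mathsf L_\Psi\to1$. By continuity, the minimum is attained, and only at values $\alpha>0$.

**Part 2.** Take two equally likely inputs and two experts that are always wrong, so that $\mathsf L_{\rm mae}=1-s_1$. Break ties toward the smallest index. Let $h_\alpha$ have scores $(2\alpha,0,0,0)$ at one input and $(-\alpha,0,0,0)$ at the other. The deferral error is $0$ for $\alpha=0$ and $1/2$ otherwise. The surrogate error is

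$$
\mathcal E_{\mathsf L_{\rm mae}}(h_\alpha)=\frac12+\frac12\Big(\frac3{t^2+3}-\frac1{1+3t}\Big).
$$

It tends to $1/2$ as $\alpha\to\pm\infty$, and is below $1/2$ exactly when $t>9$. The minimum is therefore attained, and only at values $\alpha>0$. $\square$

## C. Two-stage multiple-expert deferral: proof of Theorem 4.1

Fix $x$ and let $w_j=\mathbb E[\kappa_j(x,y)\mid x]\in[0,\overline C]$. The surrogate's conditional error is $\sum_jw_j\Psi_q(s_j)$. Let $a=\mathsf r(x)$ and let $b$ maximize $w_j$. Then $s_a\ge s_b$ and $s_a\ge1/n_e$.

The sum $\kappa_j+c_j$ does not depend on $j$, and by (P) any expert can be selected. Thus

$$
\Delta\mathcal C_{\mathsf L_{\rm tdef}}(r,x)=w_b-w_a=:\delta.
$$

By (1) and Jensen's inequality, it suffices to prove $\delta\le\Gamma(\Delta\mathcal C_{\mathsf L_q}(r,x))$. We may assume $\delta>0$, so $a\ne b$.

**Case I: $q=1$.** By (P), the supremum of $\sum_jw_js_j$ over $\mathcal R$ is $w_b$. Hence

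$$
\Delta\mathcal C_{\mathsf L_1}(r,x)=\sum_js_j(w_b-w_j)\ge s_a\delta\ge\delta/n_e.
$$

**Case II: $q\in[0,1)$.** Let $W=w_a+w_b\in[\delta,2\overline C]$. For $0\le u<\delta/W$, let $F(u)$ be the conditional error after mass $us_a$ is moved from $a$ to $b$. Since $u<1$, all entries stay positive, so $F(u)\ge\mathcal C^*_{\mathsf L_q}(\mathcal R,x)$ by (P). Using $\Psi_q'(z)=-z^{q-1}$,

$$
\begin{aligned}
-F'(u)&=s_a^q\left[\frac{w_b}{(s_b/s_a+u)^{1-q}}-\frac{w_a}{(1-u)^{1-q}}\right]\\
&\ge s_a^q\left[\frac{w_b}{1+u}-\frac{w_a}{1-u}\right]
=s_a^q\,\frac{\delta-Wu}{1-u^2}\ \ge\ \frac{\delta-Wu}{n_e^q}.
\end{aligned}
$$

The first inequality uses $(s_b/s_a+u)^{1-q}\le(1+u)^{1-q}\le1+u$ and $(1-u)^{1-q}\ge1-u$. The second uses $\delta-Wu>0$ and $s_a\ge1/n_e$. Integrating gives

$$
\Delta\mathcal C_{\mathsf L_q}(r,x)\ \ge\sup_{0\le u<\delta/W}\big(F(0)-F(u)\big)\ \ge\int_0^{\delta/W}\frac{\delta-Wu}{n_e^q}\,du=\frac{\delta^2}{2Wn_e^q}\ \ge\ \frac{\delta^2}{4\overline C\,n_e^q},
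$$

which is the required inequality. $\square$
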